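# The Critical Error Smoothness for Asymptotic Equivalence in the Functional Partial Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, apart from a boundary case, which error densities make the functional partial linear model asymptotically Gaussian in the sense of Le Cam. The error density $f$ is known but otherwise arbitrary. The covariate law is known and satisfies moment, eigenvalue and identifiability conditions. Let $p>1/2$ be the effective smoothness of the regression function and $s_f$ the Sobolev index of $\sqrt f$. If $s_f>1+1/(2p)$, the model is asymptotically equivalent to Gaussian white noise. If $s_f<1+1/(2p)$, it is not, and the number of Gaussian observations needed to reproduce $n$ observations has critical exponent $\{1+1/(2p)\}/s_f>1$. For the likelihood behind composite quantile regression the threshold is $p=1$, although its Fisher information is finite. For Cauchy errors every $p>1/2$ suffices.

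**Keywords:** functional data analysis; composite quantile regression; asymptotic equivalence; deficiency; Skorokhod embedding

**2020 Mathematics Subject Classification:** 62B15, 62G08, 62R10

## §1. Introduction

Regression on a curve is a basic tool of functional data analysis [1]. Optimal rates for the functional linear model are given in [2], and a nonparametric term was added in [3]. Quantile methods [4, 5] give protection against heavy tails. Yu, Zhang and Du [6] fitted the functional partial linear model by composite quantile regression, with no moment assumption on the errors. When the smoothness levels of the two components match, their rates are the Gaussian ones. This suggests a broader question. When does the error law affect the statistical problem only through a constant, so that the whole Gaussian theory applies?

Le Cam's comparison of experiments [7] makes the question precise. Following [8, 9], equivalence with white noise has been proved for random and multivariate designs [10, 11], for functional linear regression with Gaussian errors [12], and for additive regression [13].

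The closest work is that of Grama and Nussbaum [14], who treat non-Gaussian errors, an equidistant scalar design and Hölder smoothness $r>1/2$. They assume that the density is positive and that its square root is smooth in $L^2$ of order above $1+1/(2r)$. They also assume that an extended score has moments of order above $2(2r+1)/(2r-1)$. Cai and Zhou [15] reduce robust regression to Gaussian regression through binned medians. These results give sufficient conditions. Failure is known for regression functions of smoothness $1/2$ [16], and densities with jumps lead to Poisson limits [17]. We know of no earlier result showing how much is necessary beyond finite Fisher information.

We find the critical condition for every density. Let $p>1/2$ be the smaller of the effective smoothness levels of the two components, and let $s_f$ be the Sobolev index of $\sqrt f$. For known $f$ and a known covariate law satisfying the conditions of Section 4, we prove the following.

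* If $s_f>1+1/(2p)$, equivalence holds. No positivity, symmetry or moment condition on the errors or their score is needed.
* If $s_f<1+1/(2p)$, equivalence fails by a power of the sample size. A Gaussian sample of size $n^\kappa$ can reproduce $n$ observations when $\kappa>\{1+1/(2p)\}/s_f$, and cannot when $\kappa$ is smaller.

Thus the smoothness exponent that appears in [14] is a true threshold, and finite Fisher information does not make a regression model Gaussian. The case of equality is left open.

Section 2 introduces the model and Section 3 the method of comparison. Section 4 states the results. Section 5 gives examples, including an estimation problem in which the failure changes the attainable rate. The theorems are proved in the Appendix.

## §2. Functional Partial Linear Regression Model

Let $X$ be a centered random element of $L^2[0,1]$ with $\mathsf E\|X\|^2<\infty$. Let $Z\in[0,1]$ and $W=(X,Z)$. The model is
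$$
Y=\mu(W)+\epsilon,\qquad \mu(W)=\langle\beta,X\rangle+g(Z),\tag{1}
$$
where $\epsilon$ is independent of $W$ and has Lebesgue density $f$. Let $(\lambda_j,v_j)$ be the eigenpairs of the covariance operator of $X$. Write $\xi_j=\langle X,v_j\rangle$ and $\beta=\sum_j\beta_jv_j$.

The density $f$ and the law $P_W$ are fixed and known. The parameter $\mu$ ranges over a set $\mathcal M$ specified in Section 4. We denote by $\mathcal E_n$ the experiment of $n$ independent copies of $(W,Y)$, and by $\|\cdot\|_q$ the norm of $L^q(P_W)$.

Let $(\varphi_j)$ be an orthonormal basis of the closed span of $\mathcal M$ in $L^2(P_W)$. For $N>0$, the white noise experiment $\mathcal G_N$ observes
$$
\mathsf E\{\mu(W)\varphi_j(W)\}+N^{-1/2}\zeta_j,\qquad j\ge1,
$$
with independent standard normal $\zeta_j$. It does not depend on the basis. If $X$ and $Z$ are independent and $Z$ is uniform, it consists of the sequence $\lambda_j^{1/2}\beta_j+N^{-1/2}\zeta_j$ and an independent white noise observation of $g$.

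## §3. Comparison Method

For experiments $\mathcal P=(P_\mu)$ and $\mathcal Q=(Q_\mu)$, the deficiency and the Le Cam distance are
$$
\delta(\mathcal P,\mathcal Q)=\inf_{\mathsf K}\sup_\mu\|\mathsf KP_\mu-Q_\mu\|_{\rm TV},\qquad
\Delta(\mathcal P,\mathcal Q)=\max\{\delta(\mathcal P,\mathcal Q),\delta(\mathcal Q,\mathcal P)\}.
$$
The infimum is over Markov kernels, and total variation takes values in $[0,1]$. If $\delta(\mathcal P,\mathcal Q)$ is small, every procedure in $\mathcal Q$ has a counterpart in $\mathcal P$ with nearly the same risk for all losses bounded by one.

With $H^s$ the $L^2$ Sobolev space on $\mathbb R$, define
$$
s_f=\sup\{s\ge0:\sqrt f\in H^s\}\in[0,\infty].
$$
If $s_f>1$, the Fisher information $I_f=4\int\{(\sqrt f)'\}^2$ is finite.

To prove equivalence, we represent the score of each error as a stopped Brownian motion. Locally, an observation then becomes a Gaussian measurement of random duration. Finer components of $\mu$ are measured for shorter times, which accommodates heavy-tailed scores. Gaussian information obtained earlier absorbs the randomness of the durations. Martingale embeddings were used for the high-dimensional central limit theorem in [18]. Square roots of information operators are compared in [11, 12], and localization by sample splitting follows [9].

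To prove the converse, we put a Gaussian prior on $\mu$. Given Gaussian data, the residuals of any simulated sample are Gaussian. Below the scale of their standard deviation they can imitate neither the oscillations of $f$ nor the regions where $f$ is unusually small. We show that these two features control $s_f$. The use of oscillations that Gaussian noise conceals is related to the lower bounds of [19].

## §4. Asymptotic Results

Throughout, $C$ and $c$ are positive constants that may change from line to line. We impose the following conditions.

**C1.** For every $q\ge2$ there is $C_q$ such that $\|\langle\beta,X\rangle\|_q\le C_q\|\langle\beta,X\rangle\|_2$ for all $\beta\in L^2[0,1]$.

**C2.** For some $a>1$, $cj^{-a}\le\lambda_j\le Cj^{-a}$.

**C3.** The slope ranges over all $\beta$ with $|\beta_j|\le C_0j^{-b}$, where $b>1/2$ and $C_0>0$.

**C4.** The function $g$ ranges over a ball centered at zero in the Hölder space of order $r>1/2$.

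**C5.** The density of $Z$ is bounded away from zero and infinity on $[0,1]$.

**C6.** $\mathsf E\,\mathsf{Var}(\langle\beta,X\rangle\mid Z)\ge c\,\mathsf{Var}\langle\beta,X\rangle$ for all $\beta\in L^2[0,1]$.

Conditions C3 and C4 define $\mathcal M$. Put
$$
p=\min\Big\{\frac{a+2b-1}{2},\,r\Big\}>\frac12,\qquad s_c=1+\frac1{2p}\in(1,2).
$$

**Remark 1** C1 holds for Gaussian processes. It is stronger than the fourth moment condition in [6]. C2 requires no eigenvalue gaps, and C3 and C4 allow lower smoothness than [6]. C6 separates the two components while allowing dependence. The results also hold when one component is absent, with $p=r$ or $p=(a+2b-1)/2$. One simply deletes that component from the conditions and proofs.

**Theorem 2** Suppose that C1–C6 hold and $s_f>s_c$. Then
$$
\Delta(\mathcal E_n,\mathcal G_{nI_f})\to0 .
$$

**Theorem 3** Suppose that C1–C6 hold and $s_f<s_c$. Put $\kappa_f=s_c/s_f\in(1,\infty]$. Then
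$$
\lim_{n\to\infty}\delta(\mathcal G_{n^\kappa},\mathcal E_n)=0\quad\text{if }\kappa>\kappa_f,\qquad
\limsup_{n\to\infty}\delta(\mathcal G_{n^\kappa},\mathcal E_n)=1\quad\text{if }0<\kappa<\kappa_f .
$$

The upper limit allows for densities that are rough only on a sparse sequence of scales.

**Corollary 4** Suppose that C1–C6 hold.

(a) If $s_f>s_c$, then $\mathcal E_n$ is asymptotically equivalent to model (1) with $n$ observations and $\mathrm N(0,1/I_f)$ errors.

(b) In Theorem 3, $\mathcal G_{n^\kappa}$ may be replaced by model (1) with $\lceil n^\kappa\rceil$ observations and normal errors of any fixed positive variance.

(c) If $0<s_f<s_c$, no sequence $N_n$ gives $\Delta(\mathcal E_n,\mathcal G_{N_n})\to0$.

Let $\rho_\tau(x)=x\{\tau-1(x<0)\}$. Composite quantile regression with levels $\tau_k\in(0,1)$ and fixed intercepts $b_k$ is maximum likelihood for the density
$$
f(x)\propto\exp\Big\{-\sum_{k=1}^K\rho_{\tau_k}(x-b_k)\Big\}.\tag{2}
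$$

**Corollary 5** Suppose that C1–C6 hold and $f$ is given by (2). Then $\mathcal E_n$ is asymptotically equivalent to white noise if $p>1$. It is not if $p<1$, and then $\kappa_f=(2p+1)/(3p)$.

Since the usual estimation rate is $n^{-p/(2p+1)}$, the dividing line in Corollary 5 is the rate $n^{-1/3}$.

## §5. Examples

### 5.1 Error Densities

The table lists some indices and their consequences under C1–C6.

| Error density | $s_f$ | Equivalent if | Not equivalent if |
|---|---|---|---|
| Normal, Student, Cauchy | $\infty$ | always | never |
| Laplace, or (2) | $3/2$ | $p>1$ | $p<1$ |
| Proportional to $x^2e^{-x^2/2}$ | $3/2$ | $p>1$ | $p<1$ |
| Gamma with shape $\lambda$ | $\lambda/2$ | $\lambda>2+1/p$ | $\lambda<2+1/p$ |
| Uniform | $1/2$ | never | always |

In the second and third rows, $(\sqrt f)''$ is an $L^2$ function plus a nonzero finite combination of point masses. In the fourth, the Fourier transform of $\sqrt f$ is a multiple of $(1/2+i\omega)^{-(\lambda+1)/2}$. The third row shows that even an analytic density can fail.

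The $t(3)$ and standard Cauchy errors considered in [6] correspond to normal errors of variances $3/2$ and $2$. In contrast, the density defined by
$$
\sqrt{f(x)}\propto e^{-x^2/4}\Big\{1+\sum_{j\ge1}j^{-2}4^{-j}\cos(4^jx)\Big\}
$$
is positive, has a bounded continuous derivative and has finite Fisher information. Its index is $s_f=1$, so equivalence fails for every $p$.

### 5.2 Estimation of the Mean Absolute Effect

**Proposition 6** Let $f=\tau(1-\tau)e^{-\rho_\tau}$. Then $\|\mu\|_1$ can be estimated with root mean squared error $O(n^{-1/3})$, uniformly over any set on which $\|\mu\|_2$ is bounded.

**Proof** Put $G(x)=|x|$ for $|x|>h$, and $G(x)=(x^2+h^2)/(2h)$ otherwise. Let
$$
\widetilde G=G+\frac{(2\tau-1)G'-G''}{\tau(1-\tau)} .
$$
Two integrations by parts give $\mathsf E\widetilde G(x+\epsilon)=G(x)$. Hence $n^{-1}\sum_i\widetilde G(Y_i)$ has bias at most $h/2$. Since $f$ is bounded, its variance is at most $C/(nh)$ for $h\le1$. Take $h=n^{-1/3}$. □

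In white noise of level $n^{-1/2}$, the minimax error for $\int_0^1|g|$ over a Hölder ball is $n^{-r/(2r+1)}$ up to powers of $\log n$ [19]. For $1/2<r<1$, Laplace errors therefore allow a polynomially faster rate than white noise.

## Appendix: Proof of Theorems

The Hellinger distance $\mathsf H$ is the $L^2$ distance between root densities. It dominates total variation, and its square is subadditive over products. By Plancherel's identity,
$$
\mathsf H(f(\cdot-x),f)\le C|x|^{s}\qquad\text{if }\sqrt f\in H^s,\quad 0\le s\le1.\tag{3}
$$
Condition C6 gives
$$
\|\langle\beta,X\rangle\|_2+\|g(Z)\|_2\le C\|\langle\beta,X\rangle+g(Z)\|_2.\tag{4}
$$

For $l\ge0$, let $\mathcal S_l$ be spanned by $\xi_1,\dots,\xi_{2^l}$ and the piecewise polynomials in $Z$ of degree less than $r$ on dyadic intervals of length $2^{-l}$. Its dimension is $D_l=(\lceil r\rceil+1)2^l$. Choose the basis so that $\varphi_1,\dots,\varphi_{D_l}$ span $\mathcal S_l$, and let $\Pi_l$ be the orthogonal projection onto $\mathcal S_l$.

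**Lemma 7** For every $q\ge2$, $\mu\in\mathcal M$ and $u\in L^q(P_W)$,
$$
\|\Pi_lu\|_q\le C_q\|u\|_q,\qquad \|\mu-\Pi_l\mu\|_q\le C_q2^{-lp},\qquad \Big\|\sum_{j\le D_l}\varphi_j^2\Big\|_q\le C_q2^l .
$$

**Proof of Lemma 7** Let $P_l$ be the projection onto the piecewise polynomials. By C5, its kernel is bounded by $C2^l$ and vanishes unless both arguments lie in the same interval. So $P_l$ is bounded on $L^q$, uniformly in $l$.

Write $\Pi_lu=\langle\beta,X\rangle+g(Z)$. By (4) and C1, $\|\langle\beta,X\rangle\|_q\le C_q\|u\|_2$. Also $g=P_l(u-\langle\beta,X\rangle)$, which proves the first bound. Truncating the slope and expanding $g$ by Taylor's formula approximates $\mu$ from $\mathcal S_l$ within $C_q2^{-lp}$ in $L^q$. The second bound follows from the first. Finally, (4) gives
$$
\sum_{j\le D_l}\varphi_j(W)^2=\sup_{u\in\mathcal S_l,\ \|u\|_2\le1}u(W)^2\le C\sum_{j\le2^l}\xi_j^2/\lambda_j+C2^l,
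$$
and C1 applies. □

For large $N$, put
$$
m=N^{1/(2p+1)},\qquad \eta=m^{-p},\qquad\text{so that}\quad m=N\eta^2,\quad \eta^2=N^{-1/s_c}.
$$
Fix a sufficiently small $\nu>0$ and let $q=21/\nu$. We write $x\lesssim y$ if $x\le CN^{c_*\nu}y$, where $C$ may depend on $\nu$ but $c_*$ may not. This notation absorbs powers of $\log N$. For $\mu_0\in\mathcal M$, define
$$
\mathcal M(\mu_0)=\{\mu\in\mathcal M:\|\mu-\mu_0\|_q\le N^\nu\eta\}.
$$

**Lemma 8** In $\mathcal G_{N'}$ with $N'\ge cN$, there is an estimator $\mu_0$ with finitely many values in $\mathcal M$ such that $\inf_\mu\mathsf P_\mu\{\mu\in\mathcal M(\mu_0)\}\to1$. If $s_f>1$, the same holds in $\mathcal E_n$ with $n\ge cN$.

**Proof of Lemma 8** Take $2^l\asymp m$. By Lemma 7, the projection estimator in $\mathcal G_{N'}$ has expected $L^q$ error $O(\eta)$. Replace it by the nearest point of a finite $\eta$-net of $\mathcal M$ in $L^q$.

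Now let $s_f>1$. Then $f$ is continuous and $\mathsf H^2(f(\cdot-x),f)\asymp\min(x^2,1)$. For $u\in\mathcal M-\mathcal M$, C1 and (4) give $\mathsf Eu^4\le C\mathsf Eu^2$, so $\mathsf E\min(u^2,1)\asymp\|u\|_2^2$. The Hellinger distance for one observation is therefore equivalent to $\|\cdot\|_2$. By Lemma 7, the metric entropy of $\mathcal M$ at radius $C\eta$ is $O(m\log N)$.

We use the Le Cam–Birgé theorem [7, 20]: if the Hellinger entropy at radius $x_n$ is at most $nx_n^2\to\infty$, an estimator with values in a finite net has error $O_P(x_n)$ uniformly. Apply it to half of the sample. By (4), we obtain $\widetilde\beta$ with $\|\langle\widetilde\beta-\beta,X\rangle\|_2=O_P(\eta\sqrt{\log N})$.

Put $x=N^{\nu/2}\eta$. Choose $y_0$ with $f(y_0)>0$ and let $\tau=\mathsf P(\epsilon\le y_0)$. Divide $[0,1]$ into $\lceil m\rceil$ equal intervals. By C1 and binomial tail bounds, the second half of the sample has the following properties with probability tending to one:

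* $\max_i|\langle\widetilde\beta-\beta,X_i\rangle|\le x$;
* each interval contains at least $c\eta^{-2}$ points;
* in each interval, the sample $\tau$-quantile of the errors is within $x$ of $y_0$.

From a finite uniform $x$-net of the Hölder ball, choose $\widetilde g$ such that in every interval the sample $\tau$-quantile of $Y_i-\langle\widetilde\beta,X_i\rangle-\widetilde g(Z_i)$ is within $3x$ of $y_0$. On the above event such a choice exists, and $|\widetilde g-g|\le5x$ somewhere in each interval.

Let $d=\|\widetilde g-g\|_\infty$. If $r\le1$, then $d\le5x+Cm^{-r}$. If $r>1$, the interpolation inequality $\|\widetilde g'-g'\|_\infty\le Cd^{1-1/r}$ gives $d\le5x+Cd^{1-1/r}/m$. Since $m^{-r}\le x$, both cases give $d\le Cx$. Take $\mu_0=\langle\widetilde\beta,X\rangle+\widetilde g$. □

We next construct the Brownian experiment. Assume $s_f>1$, and rescale $Y$ so that $I_f=1$. Fix $0<\alpha<\min(1,s_f-1)$. Let $\psi=-2(\sqrt f)'/\sqrt f$ on $\{f>0\}$, and $\psi=0$ elsewhere. Since $(\sqrt f)'=0$ almost everywhere on $\{f=0\}$, Plancherel's identity gives
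$$
\int\Big\{\sqrt{f(y-x)}-\big(1+x\psi(y)/2\big)\sqrt{f(y)}\Big\}^2dy\le C|x|^{2+2\alpha}.\tag{5}
$$
The integrand is at least $f(y)$ where $x\psi(y)\le-4$. Hence $\mathsf P\{|\psi(\epsilon)|\ge4/|x|\}\le C|x|^{2+2\alpha}$. Applying this with a slightly larger $\alpha$ shows that $\mathsf E|\psi(\epsilon)|^{2+2\alpha}<\infty$.

The variable $\psi(\epsilon)$ has mean zero and variance one. Skorokhod's embedding gives a Brownian motion $B$ and a stopping time $T$ with $\mathsf ET=1$ and $B(T)$ distributed as $\psi(\epsilon)$. The Doob and Burkholder–Davis–Gundy inequalities give $\mathsf ET^{1+\alpha}<\infty$; see [21] for these facts. Couple $\epsilon$ and $B$, independently of $W$, so that $B(T)=\psi(\epsilon)$.

Let $1\le A\le N$, $l_0=\lceil\log_2m\rceil$, $L=\lceil\log_2N\rceil$ and $D=D_L$. For $l_0\le l\le L$, put
$$
c_l=N^{-5\nu}A2^{-l},\qquad T_l=T\wedge c_l-T\wedge c_{l+1},\qquad B_l=B(T\wedge c_l)-B(T\wedge c_{l+1}),
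$$
with $c_{L+1}=0$. Write $\bar T=T\wedge c_{l_0}=\sum_lT_l$. Let $\Omega$ be the event that $\sum_{j\le D_l}\varphi_j(W)^2\le N^\nu2^l$ for all $0\le l\le L$. Define
$$
w_l=1_\Omega\,(\varphi_1(W),\dots,\varphi_{D_l}(W),0,\dots,0)^\top\in\mathbb R^D,\qquad
U=\sum_lB_lw_l,\qquad Q=\sum_lT_lw_lw_l^\top .
$$
Then
$$
\|Q\|\le(L+1)N^{-4\nu}A.\tag{6}
$$
For every $\theta\in\mathbb R^D$, the variable $\Lambda_\theta=\exp(\theta^\top U-\theta^\top Q\theta/2)$ has conditional mean one given $W$. Indeed, it is the stochastic exponential of a martingale with bounded quadratic variation.

For $\mu\in\mathcal M(\mu_0)$, put $u=\mu-\mu_0$ and let $\theta$ consist of the first $D$ coefficients of $u$. Let $\mathcal B_k$ observe $k$ independent copies of $(W,\epsilon,B)$ under the law tilted by $\Lambda_\theta$, and let $\mathsf E_\theta$ denote the tilted expectation. Regard $\Pi_l$ also as a coordinate projection on $\mathbb R^D$, and put
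$$
\bar Q=\sum_l(\mathsf ET_l)\Pi_l,\qquad \varrho^2=\eta^2(m/A)^\alpha .
$$
The matrix $\bar Q$ is diagonal with $0\le\bar Q\le I$. Since $A\le N$ and $\alpha<1$,
$$
\eta^{2+2\alpha}\le\varrho^2,\qquad A\varrho^2\le N\eta^{2+2\alpha}.\tag{7}
$$

**Lemma 9** On $\mathcal M(\mu_0)$, uniformly in $\mu_0$ and $A$:

(a) $\Delta(\mathcal E_k,\mathcal B_k)\lesssim\sqrt k\,\varrho$;

(b) $\|\mathsf E_\theta Q-\bar Q\|\lesssim\eta^\alpha$ and $\theta^\top(I-\bar Q)\theta\lesssim\varrho^2$;

(c) $\mathsf E_\theta\{\bar T^2\max_l(w_l^\top v)^2\}\lesssim\eta^{2\alpha-2}|v|^2$ for all $v\in\mathbb R^D$.

**Proof of Lemma 9** Let $\Omega_u\subset\Omega$ be the event on which $|u(W)|$ and all $|\Pi_lu(W)|$, $l\le L$, are at most $N^{2\nu}\eta$. Lemma 7 and Markov's inequality give $\mathsf P(\Omega_u^c)=O(N^{-20})$. Tilting does not change the law of $W$.

Fix $W\in\Omega_u$, and put $M=\theta^\top U$ and $V=\theta^\top Q\theta$. Since $c_{l_0}\le N^{-5\nu}\eta^{-2}$,
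$$
V\le N^{4\nu}\eta^2\bar T\le N^{-\nu},\qquad \mathsf E\bar T^2\le C\eta^{2\alpha-2}.
$$
Conditionally on $W$, we thus have $\mathsf EM^2\lesssim\eta^2$ and $\mathsf EM^4\le C\mathsf EV^2\lesssim\eta^{2+2\alpha}$. Moreover $\mathsf Ee^{xM}\le\exp(x^2N^{-\nu}/2)$ for all real $x$. So the event $|M|>1$ contributes less than any negative power of $N$ to the moments below. Taylor expansion on $|M|\le1$ gives, still conditionally,
$$
\mathsf E(\sqrt{\Lambda_\theta}-1-M/2)^2\lesssim\eta^{2+2\alpha},\qquad
\mathsf E(\Lambda_\theta-1)^2\lesssim\eta^2,\qquad
\mathsf E\Lambda_\theta\bar T^2\lesssim\eta^{2\alpha-2}.\tag{8}
$$

We have $\mathsf E(T-x)_+\le Cx^{-\alpha}$, and hence $\mathsf ET_l\le Cc_l^{-\alpha}$. For $l=L$ this uses $c_L\le1$. Since $2p>\alpha$, Lemma 7 gives
$$
\mathsf E(T-\bar T)\,\|u\|_2^2+\sum_l\mathsf ET_l\,\|u-\Pi_lu\|_2^2
\lesssim\varrho^2+\sum_{l\ge l_0}(2^l/A)^\alpha2^{-2lp}\lesssim\varrho^2.\tag{9}
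$$
By orthogonality of martingale increments, the left side bounds $\mathsf E1_{\Omega_u}\{u(W)B(T)-M\}^2$.

In $\mathcal E_1$, put $y=Y-\mu_0(W)$ and append a path drawn from the law of $B$ given $\epsilon=y$. Where $f(y)=0$, use any fixed law. This gives an equivalent experiment. With respect to a common measure, its root density is $\sqrt{f(y-u(W))}$, and that of $\mathcal B_1$ is $\sqrt{f(y)\Lambda_\theta}$. By (5), (8) and (9), their squared Hellinger distance is $\lesssim\varrho^2$. This proves (a).

By (8) and the Cauchy–Schwarz inequality, $|\mathsf E_\theta(T_l\mid W)-\mathsf ET_l|\lesssim\eta^\alpha$ on $\Omega_u$. Also $\mathsf Ew_lw_l^\top\le\Pi_l$, and Lemma 7 gives $\|\Pi_l-\mathsf E1_{\Omega_u}w_lw_l^\top\|=O(N^{-9})$. Using (6) on $\Omega_u^c$, we obtain the first bound in (b). The second follows from (9), because
$$
I-\bar Q=\mathsf E(T-\bar T)I+\sum_l(\mathsf ET_l)(I-\Pi_l).
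$$

For (c), bound the maximum by the sum and use the last estimate in (8). The event $\Omega_u^c$ is negligible because $\bar T^2|w_l|^2\le N^4$. □

**Lemma 10** If $24k\le A\le N$ and $\nu$ is small enough, then on $\mathcal M(\mu_0)$,
$$
\delta(\mathcal G_{A+k},\mathcal E_k)\lesssim\sqrt k\,\varrho,\tag{10}
$$
$$
\Delta(\mathcal G_A\otimes\mathcal E_k,\mathcal G_{A+k})\lesssim\sqrt N\,\eta^{1+\alpha}+N^{1/2-p}.\tag{11}
$$

**Proof of Lemma 10** By Lemma 9(a) and (7), we may replace $\mathcal E_k$ by $\mathcal B_k$. Subtract $\mu_0$ in the Gaussian experiments. Their coordinates beyond $D$ are within $C\sqrt N\|u-\Pi_Lu\|_2\le CN^{1/2-p}$ of pure noise, so it suffices to treat the first $D$.

*Step 1: an exactly Gaussian completion.* The matrix Chernoff inequality [22] concerns independent positive semidefinite $D\times D$ matrices with $\|Q_i\|\le d$ and $\|\sum_i\mathsf EQ_i\|\le v$. It states that
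$$
\mathsf P\Big(\Big\|\sum_iQ_i\Big\|\ge x\Big)\le D(ev/x)^{x/d}\qquad(x\ge ev).
$$
Lemma 9(b) allows $v=2k$. By (6), the event $\mathcal C=\{\sum_{i\le k}Q_i\le AI/2\}$ therefore has tilted probability $1-O(N^{-20})$.

Let $\iota_i=1\{\sum_{i'<i}Q_{i'}\le AI/2\}$, and replace the likelihood ratio of $\mathcal B_k$ by
$$
\exp\sum_i\iota_i(\theta^\top U_i-\theta^\top Q_i\theta/2).
$$
By successive conditioning, this is a probability density for every $\theta\in\mathbb R^D$. It agrees with the original one on $\mathcal C$, and $\sum_i\iota_iQ_i\le3AI/4$ always. Put
$$
F=A^{-1}\Big(kI-\sum_i\iota_iQ_i\Big),\qquad J=\operatorname{diag}(j^{-1/2}),\qquad
R=\sqrt A\,\{J(I+F)J\}^{1/2}J^{-1}.
$$
Append an observation $\Xi$ with conditional law $\mathrm N(R\theta,I)$. Since $R^\top R+\sum_i\iota_iQ_i=(A+k)I$, the full likelihood ratio is
$$
\exp\{\theta^\top S-(A+k)|\theta|^2/2\},\qquad S=\sum_i\iota_iU_i+R^\top\Xi .
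$$
It integrates to one for every $\theta$. Hence $S\sim\mathrm N(0,(A+k)I)$ at $\theta=0$, and $S$ is sufficient. The completed experiment is thus exactly equivalent to the first $D$ coordinates of $\mathcal G_{A+k}$. Discarding $\Xi$ proves (10).

*Step 2: removing the dependence on $F$.* In $\mathcal G_A\otimes\mathcal B_k$, the additional observation has law $\mathrm N(\sqrt A\theta,I)$. For (11), it remains to bound $\mathsf E_\theta1_{\mathcal C}|R\theta-\sqrt A\theta|$.

For positive definite matrices,
$$
P_1^{1/2}-P_0^{1/2}=\frac1\pi\int_0^\infty\sqrt x\,(P_1+x)^{-1}(P_1-P_0)(P_0+x)^{-1}dx .
$$
Take $P_0=J^2$ and $P_1=J(I+F)J$. On $\mathcal C$ we have $P_1\ge P_0/2$, so $|\sqrt x(P_1+x)^{-1}y|^2\le2y^\top(P_0+x)^{-1}y$ for all $y$. It follows that
$$
1_{\mathcal C}|R\theta-\sqrt A\theta|\le A^{-1/2}\int_0^\infty\Big|\Gamma_x\sum_{i\le k}(I-Q_i)\theta_x\Big|\,dx,\tag{12}
$$
where $\Gamma_x=\operatorname{diag}\{(1+jx)^{-1/2}\}$ and $\theta_x=(j\theta_j/(1+jx))_{j\le D}$. We split the sum into its mean and its centered part.

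For the mean, Lemma 9(b) and the diagonal form of $\bar Q$ give
$$
|\Gamma_x(I-\mathsf E_\theta Q)\theta_x|\lesssim(1+x)^{-1/2}\min(D,1/x)\,\varrho .
$$
Its contribution to (12) is $\lesssim\sqrt A\varrho\le\sqrt N\eta^{1+\alpha}$.

For the centered part, summation over dyadic blocks gives
$$
|\Gamma_xw_l|^2\le x^{-1}1_\Omega\sum_{j\le D}\varphi_j(W)^2/j\lesssim x^{-1}.
$$
By Lemma 9(c), $\mathsf E_\theta|\Gamma_xQ\theta_x|^2\lesssim x^{-1}\eta^{2\alpha-2}|\theta_x|^2$. By independence and $k\le A$, the expected contribution to (12) is
$$
\lesssim\eta^{\alpha-1}\int_0^\infty x^{-1/2}|\theta_x|\,dx .
$$
Split $\theta$ into $\Pi_{l_0}\theta$ and the blocks $(\Pi_l-\Pi_{l-1})\theta$. Since $\int_0^\infty x^{-1/2}\min(D_l,1/x)\,dx=4\sqrt{D_l}$ and $p>1/2$, the last integral is
$$
\lesssim\sqrt m\,\eta+\sum_{l>l_0}2^{l(1/2-p)}\lesssim\sqrt m\,\eta .
$$
The contribution is therefore $\lesssim\sqrt m\,\eta^\alpha=\sqrt N\eta^{1+\alpha}$. □

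**Proof of Theorem 2** Take $N=n$ and $s_c-1<\alpha<\min(1,s_f-1)$. Then $N\eta^{2+2\alpha}=N^{1-(1+\alpha)/s_c}$. For small $\nu$, the distance in (11) is thus $O(n^{-c})$.

Let $A_0=N^{-3\nu}\eta^{-2}$. On $\mathcal M(\mu_0)$, the experiment $\mathcal G_{A_0}$ is within $N^{-\nu/2}$ of one that carries no information. For $n'\le\lceil n/2\rceil$, start from $\mathcal G_{A_0}\otimes\mathcal E_{n'}$ and apply (11) repeatedly. At Gaussian level $A$, absorb $\lfloor A/24\rfloor$ observations, or all that remain. After $O(\log n)$ steps we reach $\mathcal G_{A_0+n'}$. Hence $\Delta(\mathcal E_{n'},\mathcal G_{n'})\to0$ on $\mathcal M(\mu_0)$, uniformly in $\mu_0$.

Split $n=n_1+n_2$ as evenly as possible, and consider
$$
\mathcal E_{n_1}\otimes\mathcal E_{n_2},\qquad \mathcal E_{n_1}\otimes\mathcal G_{n_2},\qquad \mathcal G_{n_1}\otimes\mathcal G_{n_2}.
$$
Each consecutive pair has a common factor. Keep that factor, compute $\mu_0$ from it by Lemma 8, and apply the local kernels to the other factor. This works in both directions, so both Le Cam distances tend to zero over all of $\mathcal M$. The last experiment is equivalent to $\mathcal G_n$. Undoing the rescaling gives $\mathcal G_{nI_f}$. □

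We turn to the converse, where $f$ is an arbitrary density. Let $K^+$ be the density proportional to $\exp(-\sqrt{1+x^2})$. Let $K^0$ be smooth, even and compactly supported, with integral one and vanishing moments of orders $1,\dots,j_0-1$. Writing $K_h=h^{-1}K(\cdot/h)$, define
$$
\bar f=f*K_h^+,\qquad \widetilde f=f*K_h^0,\qquad O_h=\{f<\bar f/4\},
$$
$$
\gamma_1(h)=\int_{O_h}\bar f,\qquad
\gamma_2(h)=\int\min\Big\{\frac{(f-\widetilde f)^2}{\bar f},\,|f-\widetilde f|\Big\}.
$$
Every derivative of $K^+$ or $K^0$ is bounded by a multiple of $K^+$. Thus
$$
|\bar f^{(j)}|+|\widetilde f^{(j)}|\le C_jh^{-j}\bar f,\qquad j\ge0.\tag{13}
$$

**Lemma 11** Let $s>s_f$ and $h_n=n^{-d}$ with $d>0$. For any fixed $j_0$, the inequality $\max\{\gamma_1(h_n),\gamma_2(h_n)\}\ge h_n^{2s}$ holds for infinitely many $n$.

**Proof of Lemma 11** Choose a smooth nondecreasing $\Phi$ that vanishes on $(-\infty,0]$ and equals $\sqrt x$ on $[1/4,\infty)$. Then
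$$
|\Phi(x)-\Phi(y)|^2\le C\min(|x-y|^2,|x-y|).
$$
The function $\bar f^{1/2}\Phi(f/\bar f)$ equals $\sqrt f$ outside $O_h$, and differs from it by at most $\bar f^{1/2}$ on $O_h$. Hence $\Psi_h=\bar f^{1/2}\Phi(\widetilde f/\bar f)$ satisfies
$$
\int(\sqrt f-\Psi_h)^2\le C\{\gamma_1(h)+\gamma_2(h)\}.
$$
By (13) and the chain rule, $\int(\Psi_h^{(j)})^2\le C_jh^{-2j}$ for every $j$.

Suppose that the lemma fails. For any $v>0$ and all large $n$, Plancherel's identity gives
$$
\int_{|\omega|>h_n^{-1-v}}\big|\widehat{\sqrt f}(\omega)\big|^2d\omega\le Ch_n^{2s}+C_jh_n^{2jv}\le Ch_n^{2s},
$$
on taking $j\ge s/v$. Since $h_{n+1}/h_n\to1$, this implies $s_f\ge s/(1+v)$. Letting $v\downarrow0$ gives a contradiction. □

**Proof of Theorem 3** First let $\kappa>\kappa_f$. Split $\mathcal G_{n^\kappa}$ into three independent copies of $\mathcal G_N$ with $N\asymp n^\kappa$, and compute $\mu_0$ from the first by Lemma 8.

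If $s_f>1$, choose $0<\alpha<s_f-1$ with $\kappa(1+\alpha)>s_c$. Apply (10) to the other two copies with $A=N$ and $k=n$. The squared error is $\lesssim n\eta^{2+2\alpha}\asymp n^{1-\kappa(1+\alpha)/s_c}$.

If $0<s_f\le1$, choose $s<s_f$ with $\kappa s>s_c$, and draw $n$ observations from (1) with parameter $\mu_0$. By (3), the squared error is $\lesssim n\eta^{2s}\asymp n^{1-\kappa s/s_c}$. In both cases it tends to zero for small $\nu$.

Now let $0<\kappa<\kappa_f$.

*Step 1: scales.* Take $N=n^\kappa$ and $\eta=N^{-p/(2p+1)}$, and round $m$ up to an integer. Since $s_f<s_c$, we can choose $s_0\in[0,1]$ and $s$ such that
$$
\sqrt f\in H^{s_0},\qquad s_f<s<\min\{s_c/\kappa,\ s_0+1/(2p)\}.
$$
Put $\ell=\log n$, $\sigma=\eta/\ell$ and $h=n^{-\nu}\eta$. For small $\nu$,
$$
nh^{2s}\ge n^{c},\qquad \eta^{2s_0}/m\le n^{-c}h^{2s}.
$$
Fix $j_0>11/\nu$. By Lemma 11, along a subsequence one of $\gamma_1(h),\gamma_2(h)$ is always at least $h^{2s}$. Call it $\gamma$, and work along this subsequence. With $C_1$ large, put
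$$
b_n=C_1\{(n/m)(\gamma+\eta^{2s_0})+\ell\}.
$$
For some $c>0$ and all large $n$,
$$
b_n\le n^{-c}\,n\gamma .\tag{14}
$$

*Step 2: a prior and a grouping.* Let $\mu=\sigma\sum_{j\le m}\zeta_je_j(W)$ with independent standard normal $\zeta_j$, and write $e=(e_1,\dots,e_m)$. We define $e$, and disjoint groups $G$ of sample indices, in two cases.

* If $p=r$, take $e_j=\chi(mZ-j+1)$. Here $\chi$ is smooth, supported in $(0,1)$ and equal to one on $[1/3,2/3]$. The indices with $Z_i$ in the middle third of a given interval $[(j-1)/m,j/m]$ form a group. Empty groups are omitted.
* If $p<r$, take $e_j=\xi_j/\sqrt{m\lambda_j}$. The groups are the singletons $\{i\}$ with $1/2\le|e(W_i)|^2\le C_2$, where $C_2$ is large.

In both cases $\mu\in\mathcal M$ with probability tending to one, because $\sigma m^p\max_j|\zeta_j|\to0$ in probability. On a group $G$, the values $e(W_i)$ and $\mu(W_i)$ are constant. Denote them by $e_G$ and $\mu_G$.

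Let $\mathsf P$ be the joint law of $\zeta$ and a sample from (1). Fix any Markov kernel from $\mathcal G_N$ to the sample space of $\mathcal E_n$. Let $\mathsf P'$ be the joint law of $\zeta$ and the output of this kernel, with groups defined from the output. It suffices to find an event whose $\mathsf P$-probability tends to one and whose $\mathsf P'$-probability tends to zero, uniformly in the kernel.

*Step 3: a regularity event.* Let $n_1=\sum_G|G|$. With $\mathsf P$-probability tending to one,
$$
n_1\ge cn,\qquad |G|\le C(n/m+\ell),\qquad
|e_G^\top e_{G'}|\le m^{-1/4}|e_G||e_{G'}|\quad(G\ne G').\tag{15}
$$
In the first case, the $e_G$ are orthogonal and binomial tail bounds apply. In the second, the Paley–Zygmund and Markov inequalities show that each index is retained with probability at least $c$. Also, by C1, the inner product of $e(W_i)$ with any unit vector has $L^q$ norm at most $C_qm^{-1/2}$ for every $q$. A union bound over pairs then gives (15). With $\mathsf P$-probability tending to one we also have
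$$
\max_G|\mu_G|\le\eta.\tag{16}
$$

Steps 5 and 6 use at most two functions $\phi$, each satisfying
$$
\|\phi\|_\infty\le C,\qquad |\mathsf E\phi(\epsilon)|+\mathsf E\phi(\epsilon)^2\le C\gamma.\tag{17}
$$
Put $S_G(x)=\sum_{i\in G}\phi(Y_i-x)$ and $S_G=S_G(\mu_G)$. For $|y|\le4\eta$, (3) and the Cauchy–Schwarz inequality give
$$
|\mathsf E\phi(\epsilon+y)|+\mathsf E\phi(\epsilon+y)^2\le C(\gamma+\eta^{2s_0}).
$$
Condition on $\zeta$ and the covariates, and assume (15) and (16). For each $|x|\le3\eta$, Bernstein's inequality shows that $|S_G(x)|>b_n$ has probability at most $n^{-20}$. By Fubini's theorem and Markov's inequality, with $\mathsf P$-probability tending to one,
$$
\operatorname{Leb}\{x\in[-3\eta,3\eta]:|S_G(x)|>b_n\}\le\sigma n^{-10}\quad\text{for all }G.\tag{18}
$$
Let $\mathcal A$ be the event that (15), (16) and (18) hold, the last for each function used.

*Step 4: concentration for the simulated sample.* Under $\mathsf P'$, condition on the Gaussian data and on the output, and denote this expectation by $\mathsf E'$. The $e_j$ are orthogonal and $N\sigma^2\|e_j\|_2^2\to0$. So the $\zeta_j$ are conditionally independent normal variables with variances in $[1/2,1]$. When $p<r$, these variances are equal. Under (15), the $\mu_G$ are therefore jointly normal, with variances of order $\sigma^2$ and correlations at most $m^{-1/4}$ in absolute value.

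We may assume that the output satisfies (15) and (18), and that $|\mathsf E'\mu_G|\le2\eta$ for all $G$. Otherwise $\mathcal A$ has conditional probability $o(1)$. Each event $|S_G|>b_n$ then has conditional probability $O(n^{-10})$.

Let $R_G$ be a function of $\mu_G$ with values in $[0,Cn^2]$. Suppose that it exceeds some $b'\ge1$ with conditional probability $O(n^{-10})$, and put $M=\sum_G\mathsf E'R_G$. Within $\ell$ standard deviations of the means, the joint density of $(\mu_G,\mu_{G'})$ is at most $1+C\ell^2m^{-1/4}$ times the product of its marginals. The remaining region has probability $O(e^{-\ell^2/2})$. So the conditional variance of $\sum_GR_G$ is at most $b'M+o(1)M^2+o(1)$. By Chebyshev's inequality, with conditional probability $1-o(1)$,
$$
\Big|\sum_GR_G-M\Big|\le M/10+\ell b'.\tag{19}
$$

*Step 5: the case $\gamma=\gamma_1(h)$.* Take $\phi_1=K_h^+*1_{O_h}$ and $\phi_2=1_{O_h}$. Then $\mathsf E\phi_1(\epsilon)=\gamma$ and $\mathsf E\phi_2(\epsilon)\le\gamma/4$, so (17) holds. Let $\Sigma_1,\Sigma_2$ be the corresponding sums $\sum_GS_G$. Since $n\gamma\to\infty$, with $\mathsf P$-probability tending to one,
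$$
\Sigma_1\ge0.9\,n_1\gamma,\qquad \Sigma_2\le0.3\,n_1\gamma.\tag{20}
$$

The kernel $K_h^+$ has mass $O(e^{-\ell^2})$ outside $[-h\ell^2,h\ell^2]$. Consider a normal density with standard deviation of order $\sigma$. Within $\ell$ standard deviations of its mean, a shift of at most $h\ell^2$ changes it by a factor $1+o(1)$. Hence $\mathsf E'\Sigma_1\le1.1\,\mathsf E'\Sigma_2+1$.

Apply (19) to both sums with $b'=b_n$. With conditional probability $1-o(1)$, we get $\Sigma_1\le2\Sigma_2+C\ell b_n$. By (14), this is incompatible with (20). The intersection of $\mathcal A$ and (20) is the required event.

*Step 6: the case $\gamma=\gamma_2(h)$.* Let $\phi_0$ be $(f-\widetilde f)/\bar f$ truncated to $[-1,1]$, and take $\phi=\phi_0-K_h^0*\phi_0$. Then
$$
\mathsf E\phi(\epsilon)=\int\phi_0(f-\widetilde f)=\gamma,\qquad
\int\phi_0^2\bar f\le\gamma,\qquad \int\phi_0^2|f-\widetilde f|\le\gamma .
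$$
Since $f\le|f-\widetilde f|+C\bar f$ and $(K_h^0*\phi_0)^2\le CK_h^+*\phi_0^2$, condition (17) holds. By the Chebyshev and Markov inequalities, with $\mathsf P$-probability tending to one,
$$
\sum_GS_G\ge n_1\gamma/2,\qquad \sum_GS_G^2\le\ell\,b_n\,n\gamma.\tag{21}
$$

For the simulated sample, take $i\in G$ and $G'\ne G$. Conditionally also on $\mu_{G'}$, the residual $Y_i-\mu_G$ has a normal density $f_*$ with variance of order $\sigma^2$. The vanishing moments of $K^0$ give
$$
\Big|\int\phi f_*\Big|\le\int|f_*-K_h^0*f_*|\le C(h/\sigma)^{j_0}\le n^{-10}.
$$
Thus $\mathsf E'(\sum_GS_G)^2\le\sum_G\mathsf E'S_G^2+1$. Apply Markov's inequality, and then (19) with $R_G=S_G^2$ and $b'=b_n^2$. With conditional probability $1-o(1)$,
$$
\Big(\sum_GS_G\Big)^2\le C\ell\Big(\sum_GS_G^2+\ell b_n^2\Big).
$$
Together with (21), this would give $(n\gamma)^2\le C\ell^2(b_nn\gamma+b_n^2)$, contrary to (14). The intersection of $\mathcal A$ and (21) is the required event.

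All bounds are uniform in the kernel, so the deficiency tends to one along the subsequence. □

**Proof of Corollaries 4 and 5** A normal density has infinite index, so Theorem 2 applies to it. This gives Corollary 4(a). Part (b) follows from Theorem 3 after a small change of $\kappa$, since $\mathcal G_N$ becomes more informative as $N$ grows.

For (c), choose $s_0\in(0,1]$ and $\kappa$ with $\sqrt f\in H^{s_0}$ and $1/s_0<\kappa<\kappa_f$. Consider the subsequence given by Theorem 3. Where $N_n\le n^\kappa$, the deficiency $\delta(\mathcal G_{N_n},\mathcal E_n)$ tends to one. Where $N_n>n^\kappa$, compare the parameters $0$ and $n^{-\kappa/2}\mu_1$ for a fixed nonzero $\mu_1\in\mathcal M$. Their total variation distance is bounded below in $\mathcal G_{N_n}$. By (3), it tends to zero in $\mathcal E_n$. So $\Delta(\mathcal E_n,\mathcal G_{N_n})$ does not tend to zero.

Corollary 5 follows because the density (2) has $s_f=3/2$, as shown in Section 5.1. □
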